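\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\be}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A sharp amplitude threshold for the controllability of the finite difference wave equation by the shape of the domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

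\begin{document}
\maketitle

\begin{abstract}
We consider the finite difference wave equation in a rectangle, controlled by moving each node of one edge by at most $ah$, where $h$ is the mesh size and $a\le 1/2$. Touboul proved that, for fixed $h$, this system is locally exactly controllable near a non-degenerate trajectory. We show that for small $h$ its reachable set changes abruptly at $a_*=1-1/\sqrt2$. (i) If $a\le a_*$, then in any fixed time, and however fast the nodes move, the set reachable from given bounded data contains no ball of radius $e^{-c/h}$ in the energy norm. (ii) If $a>a_*$, the nodes may move at some positive speed independent of $h$, and $T$ exceeds a time independent of $h$, then in the absence of a source any two states with norms between $e^{-cT/h}$ and $e^{cT/h}$ can be joined exactly in time $T$. No filtering is needed in (ii), although the cost of linear boundary control is exponentially large. The proof of (i) is a small gain argument. The proof of (ii) uses the parametric resonance of a numerical mode trapped at the boundary.
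\end{abstract}

\section*{Introduction}

When the shape of a domain is used to steer a wave, it is tempting to compute the shape on a discretized model. Chenais and Zuazua \cite{CZ} studied this kind of controllability for an elliptic equation, and Touboul \cite{T} took it up for the heat and wave equations. In the semi-discrete model of \cite{T}, the domain is a rectangle with a mesh of size $h$, and the $j$-th node of one edge is moved along the normal by $h\lambda_j(t)$, with $|\lambda_j|<1/2$. It is proved there that, if the discrete normal derivative of a reference solution does not vanish on that edge, then a neighborhood of its final state is reachable. The size of this neighborhood is not estimated, and the limit $h\to0$ is left open.

Since the boundary moves by less than half a cell, one expects the reachable set to become thin in that limit. We show that this depends on the amplitude allowed, and we find the critical value. Suppose that $|\lambda_j|\le a$, measure states in the discrete $H^1_0\times L^2$ norm, and put
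\[
a_*=1-\frac1{\sqrt2}=0.2928\ldots
\]
For small $h$ we obtain the following.
\begin{itemize}
\item If $a\le a_*$, then for every fixed time and for bounded data, a fixed proportion of the coordinates of the final state cannot be changed by more than $e^{-c/h}$, even by controls that are only measurable (Theorem~\ref{th:small}). The neighborhood of \cite{T} is then exponentially small. A ball of radius $e^{-C/h}$ is reachable under a quantitative non-degeneracy condition (Corollary~\ref{cor:local}), so this order is the right one.
\item If $a_*<a\le1/2$, and the speed $h|\partial_t\lambda_j|$ of the nodes is limited by any fixed $s>0$, then there is $T_0$, independent of $h$, with the following property. For $T\ge T_0$ and no source, any two states with norms in $[e^{-cT/h},e^{cT/h}]$ can be joined exactly in time $T$. No non-degeneracy condition is required, and there is a version with a source (Theorem~\ref{th:large}).
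\end{itemize}
Remark~\ref{rem:speed} compares this speed limit with the conventions of \cite{T}. The second result does not cover the stricter bound $|\partial_t\lambda_j|<1$ displayed there. For the heat equation the reachable set is exponentially thin for all $a\le1/2$ (Proposition~\ref{prop:heat}).

The linearization of this system is a boundary control problem, about which much is known. Finite differences are not uniformly controllable as $h\to0$, because high frequency waves travel slowly \cite{IZ,Z,Mi,MZ}. In dimension one the observability constant is at least exponential in $1/h$ \cite{PC}. Our Lemma~\ref{lem:slow} is a form of this phenomenon, and we claim no novelty for it. Uniformity can be restored by filtering the data \cite{LR}, changing the scheme \cite{CM} or changing the mesh \cite{EMZ}. Theorem~\ref{th:large} does none of these things, and it acts on one edge only, so that even the geometric control condition fails. We do not know an earlier result in which a nonlinear effect removes the obstruction caused by the slow waves. For partial differential equations, global approximate controllability has been obtained with domain deformations \cite{DJT} and with bilinear controls \cite{BPP}, by different mechanisms.

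The threshold appears for two matching reasons. The moving nodes act as a feedback on the fixed grid. For $a\le a_*$ the gain of the loop is less than one, solutions grow at most polynomially in $1/h$, and the slow waves stay out of reach. This is shown in Section~\ref{sec:small} by combining the small gain principle \cite{Za} with a normal mode computation of the kind used for embedded boundaries \cite{KPY}. For $a>a_*$, a static indentation of the edge creates an eigenfrequency above the spectrum of the grid. In Section~\ref{sec:large} we amplify this mode until it exceeds the rest of the solution by an exponential factor, and then apply a local result around it. The use of an auxiliary trajectory follows Coron's return method \cite{Co}, and resonance caused by a moving boundary is classical for the vibrating string \cite{Coo}. The main difficulty is that the amplification must be switched off with exponentially small relative radiation, in a time independent of $h$. We achieve this by prescribing the boundary force first and recovering the shape from it.

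\section{Small deformations}\label{sec:small}

\subsection{The perturbed problem}

The reference domain is $(0,1)\times(0,l)$, with $h=1/M$ and $N=lM$ an integer. Grid functions $u=(u_{ij})$ are indexed by $1\le i<M$, $1\le j<N$ and extended by zero. We write $u\cdot v$ and $|u|$ for the Euclidean product and norm, $e_{ij}$ for the canonical basis, and $u_i$ for the column $(u_{ij})_j$. Let $L=L_x+L_y$, where
\[
(L_xu)_{ij}=2u_{ij}-u_{i-1,j}-u_{i+1,j},\qquad (L_yu)_{ij}=2u_{ij}-u_{i,j-1}-u_{i,j+1}.
\]
Throughout, $h$ is small, and $c,C$ are positive constants which may depend on $l$ but not on $h$.

\begin{definition}
For $\lambda=(\lambda_j)_{1\le j<N}$, the operator $L(\lambda)$ agrees with $L$ at the nodes with $i\ge2$, and
\[
(L(\lambda)u)_{1j}=\Big(2+\frac2{1+\lambda_j}\Big)u_{1j}-\frac2{2+\lambda_j}u_{2j}-u_{1,j-1}-u_{1,j+1}.
\]
\end{definition}

Thus $h^{-2}L(\lambda)$ is the Shortley--Weller operator \cite{SW} used in \cite{T}. The controlled equation is
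\begin{equation}\label{eq:wave}
\partial_t^2u+h^{-2}L(\lambda(t))u=F(t),\qquad 0<t<T.
\end{equation}
Its state is $U=(u,h\partial_tu)$, and $U_\lambda$ denotes the solution with a given initial state $Y$. We use the norms
\[
\|(u,v)\|^2=Lu\cdot u+|v|^2,\qquad \|F\|=\int_0^Th|F(t)|\,dt,
\]
which are the discrete norms of $H^1_0\times L^2$ and of $L^1(0,T;L^2)$.

\begin{definition}
Let $0<a\le1/2$ and $s>0$. The set $\cW(a)$ consists of the measurable controls with $|\lambda_j(t)|\le a$. The set $\cV(a,s)$ consists of the $C^1$ controls which vanish at $t=0$ and $t=T$ and satisfy $|\lambda_j|<a$ and $h|\partial_t\lambda_j|<s$.
\end{definition}

\begin{remark}\label{rem:speed}
The text of \cite{T} asks that the boundary be slower than the waves, that is, $h|\partial_t\lambda_j|<1$. The displayed definition there has the stronger condition $|\partial_t\lambda_j|<1$, and the final theorem is stated for continuous controls. Theorem~\ref{th:small} and Corollary~\ref{cor:local} hold under all three conventions. Theorem~\ref{th:large} holds under the first and the third. We do not know whether it holds under the second.
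\end{remark}

In the proofs we use the time $\tau=t/h$, denote $\partial_\tau$ by a prime, and put $f=h^2F$. Then $\int|f|\,d\tau=\|F\|$, the speed limit is $|\lambda_j'|<s$, and \eqref{eq:wave} becomes
\begin{equation}\label{eq:loop}
u''+Lu=f+\sum_jq_je_{1j},\qquad q_j=\alpha(\lambda_j)u_{1j}-\beta(\lambda_j)u_{2j},
\end{equation}
where
\[
\alpha(\lambda)=\frac{2\lambda}{1+\lambda},\qquad \beta(\lambda)=\frac\lambda{2+\lambda}.
\]
On $[-a,a]$, both $|\alpha|$ and $|\beta|$ are largest at $-a$, and
\begin{equation}\label{eq:threshold}
|\alpha(-a)|+|\beta(-a)|\le1\iff 2a^2-4a+1\ge0\iff a\le a_*.
\end{equation}
Since $L_xu\cdot u=\sum_{i=0}^{M-1}|u_{i+1}-u_i|^2$, we have
\begin{equation}\label{eq:trace}
|u_1|\le\|U\|,\qquad |u_2|\le\sqrt2\,\|U\|.
\end{equation}
Hence $|q|\le3\|U\|$ for $\lambda\in\cW(1/2)$. The free evolution is unitary, so Gronwall's lemma gives
\begin{equation}\label{eq:gronwall}
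\max\Big(\sup\|U_\lambda\|,\ \int_0^{TM}|q|\,d\tau\Big)\le e^{3TM}(\|Y\|+\|F\|).
\end{equation}

\subsection{Upper bound on the reachable set}

\noindent{\bf (i). The gain of the loop}

\begin{lemma}\label{lem:gain}
If $\lambda\in\cW(a_*)$, then $\int_0^{TM}|q|\,d\tau\le 2TM^{2+4T}(\|Y\|+\|F\|)$.
\end{lemma}

\begin{proof}
Let $\eta=4M^{-1}\log M$ and $|q|_\eta^2=\int_0^{TM}e^{-2\eta\tau}|q|^2d\tau$. Write $u=u^0+v$, where $u^0$ is the solution for $\lambda=0$. Then $v''+Lv=\sum q_je_{1j}$ with zero initial data. Extend $q$ by zero for $\tau>TM$, take the Laplace transform on the line $\re\zeta=\eta$, and expand in an orthonormal eigenbasis of $L_y$. For the component with eigenvalue $\mu\in(0,4)$ we find
\[
\hat v_i=\frac{z^i-z^{2M-i}}{1-z^{2M}}\,\hat q,\qquad z+z^{-1}=2+\mu+\zeta^2,\quad |z|\le1.
\]
Write $z=e^{-\kappa}$, so that $2\sinh(\kappa/2)$ is a square root of $\zeta^2+\mu$. The square of its real part is
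\[
\tfrac12\big(|\zeta^2+\mu|+\re\zeta^2+\mu\big)\ge\tfrac12\big(|\zeta^2|+\re\zeta^2\big)=\eta^2 .
\]
Thus $2\sinh(\re\kappa/2)\ge\eta$, whence $\re\kappa\ge\eta/2$ and $|z|\le M^{-2/M}$. For $i=1,2$ and large $M$, the multiplier has modulus at most
\[
M^{-2/M}\,\frac{1+M^{-2}}{1-M^{-4}}\le1-\frac1M .
\]
Plancherel's theorem gives $|v_i|_\eta\le(1-1/M)|q|_\eta$. By \eqref{eq:threshold} and \eqref{eq:trace},
\[
|q|_\eta\le\max_{i=1,2}|u_i|_\eta\le\sqrt{2TM}\,(\|Y\|+\|F\|)+(1-1/M)|q|_\eta .
\]
It remains to absorb the last term and to use $\int_0^{TM}|q|\le\sqrt{TM}\,M^{4T}|q|_\eta$.
\end{proof}

\noindent{\bf (ii). Slow waves}

\begin{lemma}\label{lem:slow}
Let $m=\lfloor M/(300(1+T))\rfloor$. There is an orthogonal projection $P_h$ of the state space, of rank at least $2m(N-1)$, such that for all $Y$, $F$ and $\lambda\in\cW(1/2)$,
\[
\|P_h(U_\lambda-U_0)|_{t=T}\|\le2e^{-m}\int_0^{TM}|q|\,d\tau .
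\]
\end{lemma}

\begin{proof}
Let $X^k$ and $\psi^p$ be orthonormal eigenvectors of $L_x$ and $L_y$ in one variable, with eigenvalues $E_k=2-2\cos(k\pi/M)$ and $\mu_p$. For $M-2m\le k<M$, both $4-E_k$ and
\[
d_{kp}=\sqrt{4+\mu_p}-\sqrt{E_k+\mu_p}
\]
lie in $[0,(2\pi m/M)^2]$. Let $G$ be the space of the sums $w=\sum w_{kp}X^k\otimes\psi^p$, over these $k$ and all $p$, such that
\[
\sum_kw_{kp}X^k_1\,d_{kp}^{\,n}=0\qquad(0\le n<m,\ 1\le p<N).
\]
Then $\dim G\ge m(N-1)$. Taylor's formula for $e^{-i\tau d_{kp}}$, the Cauchy--Schwarz inequality and $\sum_k(X_1^k)^2\le1$ give, for $w\in G$ and $|\tau|\le TM$,
\[
\big|(e^{i\tau\sqrt L}w)_1\big|\le\frac{(4\pi^2m^2T/M)^m}{m!}|w|\le\Big(\frac{4\pi^2eTm}M\Big)^m|w|\le e^{-m}|w|.
\]
Let $P_h$ project onto the states $\Theta=(L^{-1/2}w,\tilde w)$ with $w,\tilde w\in G$. The free solution issued from $\Theta$ has velocity $-\sin(\tau\sqrt L)w+\cos(\tau\sqrt L)\tilde w$. Its first column has norm at most $2e^{-m}\|\Theta\|$ for $|\tau|\le TM$. The estimate follows by pairing Duhamel's formula for $U_\lambda-U_0$ with $\Theta$.
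\end{proof}

\noindent{\bf (iii). The obstruction}

\begin{theorem}\label{th:small}
For every $T>0$ there is $c>0$ such that, for small $h$, the projection $P_h$ has rank at least $ch^{-2}$ and
\[
\|P_h(U_\lambda-U_0)|_{t=T}\|\le e^{-c/h}(\|Y\|+\|F\|)
\]
for all $Y$, $F$ and $\lambda\in\cW(a_*)$. In particular, the set reachable from $Y$ contains no ball, whatever its center, of radius larger than $e^{-c/h}(\|Y\|+\|F\|)$. If $T\le10^{-3}$, the same holds with $\cW(1/2)$ in place of $\cW(a_*)$.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:slow} with Lemma~\ref{lem:gain}, or with \eqref{eq:gronwall} for the last assertion.
\end{proof}

For the heat equation, the maximum principle replaces Lemma~\ref{lem:gain} at all amplitudes.

\begin{proposition}\label{prop:heat}
Let $u_\lambda$ solve $\partial_tu+h^{-2}L(\lambda(t))u=F$ with $u(0)=y$, and let $B=\max|y_{ij}|+\int_0^T\max|F_{ij}|\,dt$. For fixed $T$ and small $h$, there is an orthogonal projection $P_h'$ of rank at least $ch^{-2}$ such that $|P_h'(u_\lambda-u_0)(T)|\le e^{-c/h}B$ for all $y$, $F$ and $\lambda\in\cW(1/2)$.
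\end{proposition}

\begin{proof}
The matrix $L(\lambda)$ has nonpositive off-diagonal entries and nonnegative row sums. Hence $|u_{ij}|\le B$ and $|q_j|\le3B$. Define $G$ as above, with $m=\lfloor M/7\rfloor$ and with $4-E_k\in[0,1]$ in place of $d_{kp}$. For $w\in G$ and $\tau\ge0$, Taylor's formula gives $|(e^{-\tau L}w)_1|\le\tau^me^{-3\tau}|w|/m!\le3^{-m}|w|$. If $P_h'$ projects onto $G$, Duhamel's formula in the time $t/h^2$ yields the bound $3^{1-m}TM^2\sqrt N\,B$.
\end{proof}

\subsection{A quantitative local controllability result}

We now prove the converse estimate, in a form which will also serve in Section~\ref{sec:large}. We use the minimum modulus theorem \cite[Ch.~I, Theorem 11]{Le}: if $G$ is holomorphic for $|z|\le2eR$, $G(0)=1$ and $0<\eta<3e/2$, then
\[
\log|G(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|w|=2eR}|G(w)|
\]
for $|z|\le R$, outside discs whose radii have sum at most $4\eta R$.

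In this subsection $C_0\ge1$ is given, $M/C_0\le\ell\le C_0M$, and constants may depend on $C_0$. We fix a static shape $\sigma\in[-1/2,1/2]^{N-1}$, of which the constants are independent, and put
\[
b_j(u)=\alpha'(\sigma_j)u_{1j}-\beta'(\sigma_j)u_{2j}.
\]
For $\sigma=0$ this is $2u_{1j}-\frac12u_{2j}$, the quantity in the non-degeneracy condition of \cite{T}.

\begin{lemma}\label{lem:min}
{\rm(a)} Let $G$ be entire, with $|G(\tau)|\le e^{C_0(M+|\tau|)}$ and $|G^{(n)}(0)|\ge e^{-C_0M}$ for some $n\le C_0M$. Then $|G|\ge e^{-CM}$ on $[-\ell,\ell]$, outside a set of measure at most $\ell/2$.

{\rm(b)} Let $u''+L(\sigma)u=0$ or $u''+L(\sigma)^{\mathsf T}u=0$. Then there is $j$ such that $|u_{1j}|\ge e^{-CM}(|u(0)|+|u'(0)|)$ on $[-\ell,\ell]$, outside a set of measure at most $\ell/2$.
\end{lemma}

\begin{proof}
(a) Cauchy's inequality gives a point $\tau_0$ with $|\tau_0|=\ell$ and $|G(\tau_0)|\ge e^{-C_0M}\ell^n/n!\ge e^{-CM}$. Apply the minimum modulus theorem to $G(\tau_0+z)/G(\tau_0)$ with $R=2\ell$ and $\eta=1/32$.

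(b) Assume $|u(0)|+|u'(0)|=1$. Then $u$ is entire and $|u(\tau)|\le e^{C|\tau|}$. The equation expresses the column $u_{i+1}$ in terms of $u_i''$, $u_i$ and $u_{i-1}$, with uniformly bounded coefficients. By induction on $i$,
\[
1\le C^M\max_{j,\ n\le2M}|u_{1j}^{(n)}(0)|,
\]
and (a) applies with a larger $C_0$.
\end{proof}

\begin{proposition}\label{prop:local}
Let $\bar U=(\bar u,\bar u')$ solve \eqref{eq:loop} on $[-2\ell,2\ell]$ with control $\sigma$ and source $\bar f$, and let $\|\bar U\|\le e^{C_0M}$. Assume that for each $j$ we have $|b_j(\bar u)|\ge e^{-C_0M}$ on a subset of $[-\ell,\ell]$ of measure at least $\ell$. There is $C$ such that, if
\[
\iota:=\|Y-\bar U(-2\ell)\|+\|Z-\bar U(2\ell)\|+\int_{-2\ell}^{2\ell}|f-\bar f|\le e^{-CM},
\]
then some control $\sigma+\mu$ steers $Y$ to $Z$ with source $f$, where $\mu$ has compact support in $(-2\ell,2\ell)$ and $\|\mu\|_{C^1}\le e^{-M}$.
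\end{proposition}

\begin{proof}
The energy norm and the Euclidean norm differ by a factor at most $CM$, which is harmless here. Given a state $\Theta$, let $p$ solve $p''+L(\sigma)^{\mathsf T}p=0$ with $(-p',p)(2\ell)=\Theta$. Put
\[
\mu_j[\Theta](\tau)=\chi(\tau/\ell)\,b_j(\bar u(\tau))\,p_{1j}(\tau),
\]
where $\chi\ge0$ is a fixed smooth function with compact support in $(-2,2)$, equal to $1$ on $[-3/2,3/2]$. Let $\cD\Theta=(z,z')(2\ell)$, where $z$ solves the linearized equation
\[
z''+L(\sigma)z=\sum_j\mu_j[\Theta]\,b_j(\bar u)\,e_{1j}
\]
with zero data at $-2\ell$. Integration by parts gives
\[
\Theta\cdot\cD\Theta=\sum_j\int\chi(\tau/\ell)\,\big(b_j(\bar u)p_{1j}\big)^2d\tau .
\]
By Gronwall's lemma $|p(0)|+|p'(0)|\ge e^{-CM}|\Theta|$. By Lemma~\ref{lem:min}(b) and the hypothesis, one of the products $b_j(\bar u)p_{1j}$ has modulus at least $e^{-CM}|\Theta|$ at some point of $[-\ell,\ell]$. Its derivative is bounded by $e^{CM}|\Theta|$. Hence $\Theta\cdot\cD\Theta\ge e^{-CM}|\Theta|^2$, with a larger $C$.

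Let $\cG(\Theta)$ be the state reached from $Y$ with source $f$ and control $\sigma+\mu[\Theta]$. Apply Gronwall's lemma to the equation and to its derivative in $\Theta$. Together with the last bound, it gives $C_1\ge1$ such that, for $\iota\le1$ and $|\Theta|\le e^{-2C_1M}$,
\begin{gather*}
\|\cD^{-1}\|\le e^{C_1M},\qquad \|\mu[\Theta]\|_{C^1}\le e^{C_1M}|\Theta|,\\
|\cG(0)-Z|\le e^{C_1M}\iota,\qquad \|d\cG(\Theta)-\cD\|\le e^{C_1M}(|\Theta|+\iota).
\end{gather*}
If $\iota\le e^{-6C_1M}$, the map $\Theta\mapsto\Theta-\cD^{-1}(\cG(\Theta)-Z)$ is a contraction of the ball $|\Theta|\le e^{-3C_1M}$. Its fixed point gives the control.
\end{proof}

Taking $\sigma=0$ and $\ell=TM/4$, we obtain the counterpart of Theorem~\ref{th:small}.

\begin{corollary}\label{cor:local}
Fix $T$ and $C_0$. Assume that $\|Y\|+\|F\|\le C_0$ and that the reference solution $U_0$ satisfies $|2u_{1j}-\frac12u_{2j}|\ge e^{-C_0/h}$ for all $j$ and $T/4\le t\le3T/4$. Then, for small $h$, every state within $e^{-C/h}$ of $U_0|_{t=T}$ is reached by a $C^1$ control with $|\lambda_j|,\ h|\partial_t\lambda_j|\le e^{-1/h}$.
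\end{corollary}

\section{Large deformations}\label{sec:large}

We now fix $a\in(a_*,1/2]$ and $s>0$. In this section constants depend only on $a$, $s$ and $l$. In particular they do not depend on $T$.

\subsection{A trapped mode}

Let $\lambda_0=-(a+a_*)/2$ and $S=L_x+2/(1+\lambda_0)$. The matrix $S$ is symmetric, commutes with $L$, and satisfies $2\le S\le8$.

\begin{proposition}\label{prop:mode}
There are $g\in(0,1)$ and $C$ such that, for small $h$, there is a shape $\sigma\in\{0,\lambda_0\}^{N-1}$ with $\sigma_1=\lambda_0$ and the following properties.
\begin{enumerate}
\item[\rm(a)] $L(\sigma)$ is self-adjoint for the product $Su\cdot v$. The norm $(SL(\sigma)u\cdot u+Sv\cdot v)^{1/2}$ is equivalent to $\|(u,v)\|$, uniformly in $h$.
\item[\rm(b)] Its largest eigenvalue $\omega^2$ is simple, $2<\omega<4$, and the other eigenvalues lie in $(0,(\omega-g)^2]$.
\item[\rm(c)] If $\phi$ is the corresponding eigenvector, with $S\phi\cdot\phi=1$, then $|(S\phi)_{1j}|\ge C^{-j}$ and $|b_j(\phi)|\ge C^{-j}$ for all $j$.
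\end{enumerate}
\end{proposition}

\begin{proof}
Let $L_k$ be the operator of the shape equal to $\lambda_0$ for $j\le k$ and to $0$ for $j>k$. Let $J_k$ be the coordinate projection onto the nodes $(1,j)$, $j\le k$. Since $\alpha(\lambda_0)=\beta(\lambda_0)(2+2/(1+\lambda_0))$ and $\beta(\lambda_0)<0$,
\[
L_k=L+|\beta(\lambda_0)|J_kS,\qquad SL_k=SL+|\beta(\lambda_0)|SJ_kS .
\]
With \eqref{eq:trace}, this proves (a) for every $k$. It also shows that $L_k-L_{k-1}$ has rank one and is nonnegative for the product $Su\cdot v$.

By \eqref{eq:threshold} there is $\nu\in(0,1)$ with $|\alpha(\lambda_0)|\nu+|\beta(\lambda_0)|\nu^2=1$. Write $\nu+\nu^{-1}=2+3\delta$ and fix an integer $k_0\ge2/\delta$. Let $u_{ij}=(-\nu)^i(-1)^j$ for $j\le k_0$, and $u_{ij}=0$ otherwise. The choice of $\nu$ gives $(L_{k_0}-L_y)u=(4+3\delta)u+O(\nu^M)$, and the Rayleigh quotient of $L_y$ at $u$ is $4-2/k_0$. So the largest eigenvalue of $L_{k_0}$ is at least $8+\delta$ for small $h$.

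Let $m_k$ be the maximum of $8$ and the largest eigenvalue of $L_k$. Then $m_0=8$, so $m_k-m_{k-1}\ge\delta/k_0$ for some $1\le k\le k_0$. We take the corresponding shape as $\sigma$. Its largest eigenvalue is $\omega^2=m_k$, and by interlacing its second eigenvalue is at most $m_{k-1}$. The absolute row sums of $L(\sigma)$ are less than $16$. This proves (b).

Conjugation by the signs $(-1)^{i+j}$ turns $L(\sigma)$ into a nonnegative irreducible matrix whose entries between neighboring nodes are at least $1$. By the Perron--Frobenius theorem, the signs of $\phi$ alternate. The eigenvalue equation then shows that the values of $|\phi_{ij}|$ at neighboring nodes differ by a factor at most $16$. Moreover
\[
|\beta(\lambda_0)|\,|J_kS\phi|=|(\omega^2-L)\phi|\ge(\delta/k_0)|\phi|\ge c,
\]
so $|\phi_{ij}|\ge c$ at some node with $i\le2$ and $j\le k_0$. Hence $|\phi_{1j}|\ge C^{-j}$. Since $\phi_{1j}$ and $\phi_{2j}$ have opposite signs, both $|(S\phi)_{1j}|$ and $|b_j(\phi)|$ are at least $|\phi_{1j}|$.
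\end{proof}

In the proofs below we use the norm in (a), still written $\|\cdot\|$, and its inner product. The operator $\cA(u,v)=(v,-L(\sigma)u)$ is then skew-adjoint. It has the simple eigenvalues $\pm i\omega$, with unit eigenvectors
\[
e_\pm=\frac{(\phi,\pm i\omega\phi)}{\omega\sqrt2}
\]
and orthogonal projections $\Pi_\pm$. Its other eigenvalues have modulus at most $\omega-g$. Put $\Pi=\Pi_++\Pi_-$ and $\be_j=(0,e_{1j})$. Equation \eqref{eq:loop} reads
\begin{equation}\label{eq:sigma}
U'=\cA U+(0,f)+\sum_j\tilde q_j\be_j,\qquad
\tilde q_j=[\alpha(\lambda_j)-\alpha(\sigma_j)]u_{1j}-[\beta(\lambda_j)-\beta(\sigma_j)]u_{2j}.
\end{equation}
For $\lambda=\sigma$ and $f=0$ it has the solutions
\[
E(\tau)=(\phi\cos\omega\tau,\,-\omega\phi\sin\omega\tau),\qquad E^\perp(\tau)=(\phi\sin\omega\tau,\,\omega\phi\cos\omega\tau).
\]

\subsection{Global controllability of the semi-discrete wave equation}

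We shift the time interval to $[-K,K]$, with $K=TM/2$, and extend $f$ by zero. Let $\rho$ be a large parameter, and assume that $\int|f|\le\rho$. Constants do not depend on $\rho$. Our aim is to bring the initial state close to $RE$, where
\[
R=\rho^{133}.
\]
The exponents of $\rho$ have not been optimized. A \emph{piece} is a $C^1$ control on an interval which satisfies $|\lambda_j|<a$ and $|\lambda_j'|<s$, and has $\lambda=\sigma$ and $\lambda'=0$ at both ends. We construct three pieces, starting with the one that is used last.

\medskip
\noindent{\bf (i). Amplification without radiation}

\begin{lemma}\label{lem:silent}
There is $\theta>0$ such that the following holds for large $\rho$. Suppose that, for some real $r$,
\begin{equation}\label{eq:cone}
\|U(\tau_2)-rE^\perp(\tau_2)\|\le\theta|r|,\qquad \rho^2\le|r|\le\rho^{131}.
\end{equation}
Then there is a piece on an interval $[\tau_2,\tau_3]$ of length at most $C\log\rho$ for which
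\[
\|U(\tau_3)-RE(\tau_3)\|\le C\rho^{131}.
\]
\end{lemma}

\begin{proof}
Until $\theta$ is fixed, constants are independent of it. We assume $\theta\le g/(4\pi)$.

\emph{The force.} Let $n=\lceil\log_2R\rceil$, $K_2=n/\theta$ and $\tau_3=\tau_2+K_2$. Define a function $A$, increasing from $A(\tau_2)=0$ to $A(\tau_3)=R$, by
\[
A'(\tau)=\frac RI\sin^{2n}\frac{\pi(\tau-\tau_2)}{K_2},\qquad I=K_2\,4^{-n}\binom{2n}n\ge\frac{K_2}{2n+1}\ge1 .
\]
Distinguishing whether the sine is larger or smaller than $1/\sqrt2$, and using $R\le2^n$, we get $|A''|\le2\pi\theta(A'+2)$. Since $2K_2\le|r|$ for large $\rho$, it follows that
\begin{equation}\label{eq:envelope}
A'(\tau)+|A''(\tau)|+\int_{\tau_2}^\tau|A''|\le C\theta\,(A(\tau)+|r|).
\end{equation}
Let $\Gamma=\operatorname{sign}(r)\,(\pi/6,\pi/3)+2\pi\mathbb Z$. The functions $1,\cos,\sin$ are linearly independent on any arc. So there is a real, smooth, $2\pi$-periodic function $\Psi$ supported in $\Gamma$, with Fourier coefficients
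\[
\Psi_0=0,\qquad \Psi_{\pm1}=\pm i\omega/(S\phi)_{11}.
\]
By Proposition~\ref{prop:mode}(c), we can take $\|\Psi\|_{C^2}\le C$. Let $U$ solve the \emph{linear} equation
\[
U'=\cA U+(0,f)+\tilde q\,\be_1,\qquad \tilde q(\tau)=A'(\tau)\Psi(\omega\tau).
\]

\emph{The response.} In Duhamel's formula, expand $\Psi$ in its Fourier series and $\be_1$ in eigenvectors of $\cA$. The harmonic $k\neq0$ and the eigenvalue $i\xi$ produce the factor
\[
\Psi_ke^{i\xi\tau}\int_{\tau_2}^\tau A'(t)e^{i(k\omega-\xi)t}dt .
\]
Since $\Pi_\pm\be_1=\mp i(S\phi)_{11}e_\pm/\sqrt2$, the two pairs $(k,\xi)=\pm(1,\omega)$ contribute exactly $A(\tau)E(\tau)$. For all other pairs $|k\omega-\xi|\ge g$. The eigenvectors are orthogonal and $\sum|\Psi_k|\le C$, so these pairs contribute a vector of norm at most
\[
C\sup_{|\xi|\ge g}\Big|\int_{\tau_2}^\tau A'(t)e^{i\xi t}dt\Big| .
\]
One integration by parts, \eqref{eq:envelope}, \eqref{eq:cone} and $\int|f|\le|r|/\rho$ now give
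\begin{equation}\label{eq:track}
\|U(\tau)-A(\tau)E(\tau)-rE^\perp(\tau)\|\le C\theta\,(A(\tau)+|r|).
\end{equation}
At $\tau=\tau_3$ we may integrate by parts $2n$ times without boundary terms. Expanding the power of the sine in exponentials gives $|A^{(2n+1)}|\le R(2\pi\theta)^{2n}$. The supremum above is therefore at most $K_2R(2\pi\theta/g)^{2n}\le K_2R4^{-n}\le1$. Hence $\|U(\tau_3)-RE(\tau_3)\|\le C|r|$.

\emph{The shape.} It remains to produce $\tilde q$ by moving the first node, that is, to solve
\begin{equation}\label{eq:implicit}
[\alpha(\lambda_1)-\alpha(\lambda_0)]u_{11}-[\beta(\lambda_1)-\beta(\lambda_0)]u_{21}=\tilde q
\end{equation}
for $\lambda_1(\tau)$. When $\omega\tau\notin\Gamma$ we take $\lambda_1=\lambda_0$. When $\omega\tau\in\Gamma$ we have
\[
\kappa:=A\cos\omega\tau+r\sin\omega\tau\ge\tfrac12(A+|r|).
\]
Then \eqref{eq:track} and \eqref{eq:trace} give $u_{i1}/\kappa=\phi_{i1}+O(\theta)$ and $u_{i1}'/\kappa=O(1)$ for $i=1,2$, while \eqref{eq:envelope} gives $|\tilde q|+|\tilde q'|\le C\theta\kappa$. After division by $\kappa$, the left side of \eqref{eq:implicit} vanishes at $\lambda_0$, and its derivative in $\lambda_1$ is
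\[
b_1(\phi)+O(\theta+|\lambda_1-\lambda_0|),\qquad\text{where } |b_1(\phi)|\ge c.
\]
For small $\theta$, there is thus a unique solution in a fixed neighborhood of $\lambda_0$, and $|\lambda_1-\lambda_0|\le C\theta$. It is $C^1$ by the implicit function theorem, and differentiating \eqref{eq:implicit} gives $|\lambda_1'|\le C\theta$.

The solution equals $\lambda_0$ wherever $\tilde q=0$, in particular near the ends of each arc, so the two definitions fit together. Finally, $\tilde q=\tilde q'=0$ at $\tau_2$ and $\tau_3$. For $\theta$ small enough we have therefore constructed a piece.
\end{proof}

\noindent{\bf (ii). Parametric resonance}

\medskip
We fix this $\theta$. The next piece produces \eqref{eq:cone}, provided that one coordinate of the state avoids a small interval.

\begin{lemma}\label{lem:pump}
Let $\rho$ be large. Every interval of length $4$ contains a time $\tau_1$ for which there are a piece on an interval $[\tau_1,\tau_2]$ of length at most $C\log\rho$, and a real linear form $\Xi$ with $\|\Xi\|\le C$ and $\|\Xi\Pi\|\ge1/2$, with the following property. If two solutions $U,\tilde U$ of \eqref{eq:sigma} with this control satisfy
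\[
\|U(\tau_1)\|,\ \|\tilde U(\tau_1)\|\le\rho^2,\qquad |\Xi(U(\tau_1)-\tilde U(\tau_1))|\ge2\rho^{-28},
\]
then one of them satisfies \eqref{eq:cone}.
\end{lemma}

\begin{proof}
We use first order averaging \cite{BM}, with bounds independent of the dimension. In this proof $t=\tau-\tau_1$, and constants are independent of the small parameter $\eps$ until it is fixed. Keep $\lambda_j=\sigma_j$ for $j\ge2$, and let
\[
\lambda_1=\lambda_0+\eps\gamma(t),\qquad \gamma(t)=\cos2\omega t-\cos4\omega t,\qquad 0\le t\le K_1 .
\]
This is a piece if $\eps$ is small and $K_1$ is a multiple of $\pi/\omega$. Put $\cB(u,v)=b_1(u)\be_1$. By \eqref{eq:trace}, $\|\cB\|\le C$, and
\[
U'=(\cA+\eps\gamma\cB+O(\eps^2))U+(0,f).
\]

\emph{Averaging.} The operator $D=\frac12(\Pi_+\cB\Pi_-+\Pi_-\cB\Pi_+)$ is real and self-adjoint, because $\cB$ is real and $e_-=\overline{e_+}$. It vanishes on $\ker\Pi$. On the range of $\Pi$ it has eigenvalues $\pm d$, where
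\[
d=\tfrac12|\langle\cB e_-,e_+\rangle|=\frac{|b_1(\phi)(S\phi)_{11}|}{4\omega}\in[c,C].
\]
Let $e$ be a real unit vector with $De=de$. The vector $E^\perp/\omega$ runs through the real unit circle of the range of $\Pi$, with period less than $4$. We choose $\tau_1$ so that $E^\perp(\tau_1)=\omega e$.

Let $H=-i\cA$, $Y_4=\cB$ and
\[
Y_2=\cB-\Pi_+\cB\Pi_-=(1-\Pi_+)\cB+\Pi_+\cB(1-\Pi_-).
\]
For $k=2,4$ and $x\ge0$, the spectral gap gives $\|e^{-k\omega x}e^{xH}Y_ke^{-xH}\|\le Ce^{-gx}$. Hence the standard integral for Sylvester's equation,
\[
X_k=-i\int_0^\infty e^{-k\omega x}e^{xH}Y_ke^{-xH}dx,
\]
has norm at most $C$ and solves $ik\omega X_k-[\cA,X_k]=Y_k$. Taking entrywise real parts, we set $Q(t)=\re(e^{2i\omega t}X_2-e^{4i\omega t}X_4)$ and obtain
\[
Q'-[\cA,Q]=\gamma\cB-e^{t\cA}De^{-t\cA}.
\]
Consequently $W=e^{-t\cA}(1-\eps Q)U$ satisfies
\begin{equation}\label{eq:averaged}
W'=\eps DW+\mathcal R,\qquad \|\mathcal R\|\le C_2(\eps^2\|W\|+|f|).
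\end{equation}

\emph{An invariant cone.} Write $W=xe+y$ with $y\perp e$, and put $G=\|y\|-\sqrt\eps\,|x|$. Since $D\le0$ on $e^\perp$, we have $\|y\|'\le\|\mathcal R\|$ and $|x|'\ge\eps d|x|-\|\mathcal R\|$ almost everywhere. Also $\|W\|\le G+2|x|$. If $4C_2\sqrt\eps\le d$, it follows that
\begin{equation}\label{eq:G}
G'\le2C_2\eps^2G+2C_2|f|.
\end{equation}
Suppose for a moment that $f=0$. Then the cone $G\le0$ is invariant. Along a nonzero solution in this cone, $x$ keeps its sign and $|x|'\ge\eps d|x|/2$. So the linear form $\xi:W(0)\mapsto x(K_1)$ satisfies
\[
\Lambda:=\xi(e)\ge e^{\eps dK_1/2},\qquad \xi(e\pm\sqrt\eps\,y)>0\quad\text{for every unit vector } y\perp e .
\]
In particular $\|\xi\|\le2\Lambda/\sqrt\eps$. Define $\Xi=\Lambda^{-1}\xi\circ(1-\eps Q(0))$. Then $\|\Xi\|\le C/\sqrt\eps$ and $\Xi(e)\ge1-C\sqrt\eps\ge1/2$.

\emph{Choice of the length.} Return to the given $f$. Let $K_1$ be the least multiple of $\pi/\omega$ with $e^{\eps dK_1/2}\ge\rho^{32}$, and put $\tau_2=\tau_1+K_1$. The difference $U-\tilde U$ solves the equation without source. Thus the two values of $x(K_1)$ differ by at least $2\rho^{-28}\Lambda\ge2\rho^4$, and one of the solutions, say $U$, has $|x(K_1)|\ge\rho^4$.

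For small $\eps$ we have $e^{2C_2\eps^2K_1}\le C\rho$. So \eqref{eq:G} gives $G(K_1)\le C\rho^3$, and $\|y(K_1)\|\le2\sqrt\eps\,|x(K_1)|$ for large $\rho$. By \eqref{eq:averaged},
\[
|x(K_1)|\le C\rho^2e^{2\eps dK_1}\le C\rho^{130}.
\]
With $r=x(K_1)/\omega$ we obtain $\|U(\tau_2)-rE^\perp(\tau_2)\|\le C\sqrt\eps\,|r|$ and $\rho^2\le|r|\le\rho^{131}$. We fix $\eps$ so small that $C\sqrt\eps\le\theta$.
\end{proof}

\noindent{\bf (iii). Starting the resonance}

\medskip
We begin the control by moving the nodes from $0$ to $\sigma$ along a segment, smoothly, with speed less than $s$ and with zero speed at both ends. This takes a fixed time $C_3$. Let $\tau_0=-K+C_3+M$ and $I_0=[\tau_0-M,\tau_0+M]$. We take $\tau_1\in[\tau_0+M+1,\tau_0+M+5]$ and $\Xi$ from Lemma~\ref{lem:pump}. Let $U$ be the solution with $U(-K)=Y$ for which the shape stays equal to $\sigma$ on $[\tau_0-M,\tau_1]$.

\begin{lemma}\label{lem:seed}
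There is $C_4$ such that, if $\rho\ge e^{C_4M}$, there is a set $\cE^-$ of diameter at most $1/\rho$ in the original energy norm, with the following property. If $\|Y\|\le C\rho$ and $Y\notin\cE^-$, then some piece on $[\tau_0-M,\tau_1]$ gives a solution $\tilde U$, also issued from $Y$, such that $U$ and $\tilde U$ satisfy the inequalities assumed in Lemma~\ref{lem:pump}. If $f=0$, then $0\in\cE^-$.
\end{lemma}

\begin{proof}
Put $p_j(\tau)=\Xi(e^{(\tau_1-\tau)\cA}\be_j)$ and
\[
\cE^-=\{Y:\ |p_j(\tau)u_{1j}(\tau)|<\rho^{-2}\ \text{ for all $j$ and all }\tau\in I_0\}.
\]
This set contains $0$ if $f=0$.

\emph{The diameter.} The function $p_j$ is entire and $|p_j(\tau)|\le Ce^{4|\im\tau|}$. The part of it which comes from $\Pi\be_j$ is a sinusoid of frequency $\omega$ and amplitude $\|\Xi\Pi\|\,|(S\phi)_{1j}|\ge e^{-CM}$. For every $n$, one of the derivatives of order $n$ and $n+1$ of this part has modulus at least $e^{-CM}\omega^n/2$ at $\tau_0$. The same derivatives of the remaining part are bounded by $C(\omega-g)^n$. If $n$ is a sufficiently large fixed multiple of $M$, the sinusoid dominates. By Lemma~\ref{lem:min}(a), each $p_j$ therefore has modulus at least $e^{-CM}$ on $I_0$, outside a set of measure at most $M/2$.

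Let $Y,Y'\in\cE^-$, and let $z$ be the difference of the corresponding solutions. It solves the equation without source, and its state at $\tau_0$ has norm at least $c\|Y-Y'\|$. By Lemma~\ref{lem:min}(b), there are $j$ and $\tau\in I_0$ with
\[
e^{-CM}\|Y-Y'\|\le|p_j(\tau)z_{1j}(\tau)|\le2\rho^{-2}.
\]
This bounds the diameter by $1/\rho$, in either norm, if $C_4$ is large.

\emph{A pulse.} Now let $Y\notin\cE^-$, and choose $j$ and $\tau_*\in I_0$ with $|(p_ju_{1j})(\tau_*)|\ge\rho^{-2}$. Fix a nonzero smooth function $\psi\ge0$ supported in $(0,1)$, and let $\delta=\rho^{-5}$. Consider the two pieces which move only the $j$-th node, according to
\[
\lambda_j^\pm(\tau)=\sigma_j\pm\delta^2\psi\big((\tau-\tau_*)/\delta\big).
\]
Up to time $\tau_1$, the corresponding solutions $U^\pm$, like $U$, have norm at most $C\rho\le\rho^2$, and $\|U^\pm-U\|\le C\delta^3\rho^2$. By \eqref{eq:sigma},
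\[
\Delta^\pm:=\Xi(U^\pm(\tau_1)-U(\tau_1))=\int_{\tau_*}^{\tau_*+\delta}p_j\,\tilde q_j^{\,\pm}\,d\tau .
\]
Replace $u^\pm$ by $u$ in $\tilde q_j^{\,\pm}$, and expand $\alpha$ and $\beta$ to second order. The error in $\Delta^\pm$ is $O(\delta^6\rho^2)$. Put $\tilde b_j(u)=\alpha''(\sigma_j)u_{1j}-\beta''(\sigma_j)u_{2j}$. The derivatives of $p_ju_{1j}$ and $p_ju_{2j}$ are $O(\rho^2)$, and $\delta\rho^2=\rho^{-3}$. Hence
\begin{align*}
\Delta^+-\Delta^-&=2\delta^3\Big[p_j(\tau_*)\,b_j(u(\tau_*))\int\psi+O(\rho^{-3})\Big],\\
\Delta^++\Delta^-&=\delta^5\Big[p_j(\tau_*)\,\tilde b_j(u(\tau_*))\int\psi^2+O(\rho^{-3})\Big].
\end{align*}
The ratios $\alpha''/\alpha'=-2/(1+\lambda)$ and $\beta''/\beta'=-2/(2+\lambda)$ are different, so $|b_j(u)|+|\tilde b_j(u)|\ge c|u_{1j}|$. One of the two brackets thus has modulus at least $c\rho^{-2}$. Therefore $\max|\Delta^\pm|\ge c\rho^{-27}\ge2\rho^{-28}$, and we take $\tilde U=U^+$ or $\tilde U=U^-$.
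\end{proof}

\noindent{\bf (iv). The global controllability result}

\begin{theorem}\label{th:large}
Let $a_*<a\le1/2$ and $s>0$. There are $c,T_0,h_0>0$, depending only on $a$, $s$ and $l$, with the following property. Let $T\ge T_0$, $h\le h_0$ and $\|F\|\le e^{cT/h}$. There are two sets of states $\cE^-$ and $\cE^+$, each of diameter at most $e^{-cT/h}$, such that whenever
\[
\|Y\|,\ \|Z\|\le e^{cT/h},\qquad Y\notin\cE^-,\qquad Z\notin\cE^+,
\]
some $\lambda\in\cV(a,s)$ steers \eqref{eq:wave} exactly from $Y$ to $Z$ in time $T$. If $F=0$, this applies to all $Y$ and $Z$ with
\[
e^{-cT/h}<\|Y\|,\ \|Z\|\le e^{cT/h}.
\]
\end{theorem}

\begin{proof}
Let $\rho=e^{cTM}$. We choose $c$ first and $T_0$ afterwards, and require $cT_0\ge C_4$.

Take $\cE^-$ from Lemma~\ref{lem:seed}. By Lemma~\ref{lem:pump}, one of the two controls in that lemma can be continued so that \eqref{eq:cone} holds. We then apply Lemma~\ref{lem:silent}. The construction ends at a time
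\[
\tau_3\le-TM/2+2M+C_5\log\rho .
\]
With $c=1/(4C_5)$ and $T_0\ge16$, we have $\tau_3\le-2M$. Keeping the shape $\sigma$ until time $-2M$, we reach a state $Y_1$ with
\[
\|Y_1/R-E(-2M)\|\le C\rho^{-2}.
\]

Equation \eqref{eq:loop} is invariant under the time reversal $\tau\mapsto-\tau$, $(u,v)\mapsto(u,-v)$, applied also to $f$ and $\lambda$. The solution $E$ is invariant as well. The same construction, run backwards from $K$, gives a set $\cE^+$ and, for $Z\notin\cE^+$, a control on $[2M,K]$ which steers to $Z$ a state $Z_1$ with
\[
\|Z_1/R-E(2M)\|\le C\rho^{-2}.
\]

Finally, apply Proposition~\ref{prop:local} with $\ell=M$, $\bar U=E$ and $\bar f=0$. Its hypothesis holds by Proposition~\ref{prop:mode}(c), because $b_j(\bar u)=b_j(\phi)\cos\omega\tau$ and $|\cos|\ge1/2$ on two thirds of each period. The radius $e^{-CM}$ that it provides does not depend on $T$. The errors above, and $\int|f|/R$, are $O(e^{-2cTM})$. So, if $T_0$ is large, a piece on $[-2M,2M]$ steers $Y_1/R$ to $Z_1/R$ with source $f/R$. For a given control the equation is linear in the state and the source. The same piece therefore steers $Y_1$ to $Z_1$ with source $f$.

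The concatenated control belongs to $\cV(a,s)$. If $F=0$, both sets $\cE^\pm$ contain $0$, which gives the last assertion.
\end{proof}

\begin{remark}
Several restrictions in Theorem~\ref{th:large} are necessary. By Theorem~\ref{th:small}, the conclusion fails for $a\le a_*$ at every $T$, and for every $a\le1/2$ at small $T$. By \eqref{eq:gronwall}, the order $T/h$ of the exponent cannot be improved. For $F=0$ the zero state can be neither left nor reached, so the exceptional sets cannot be dropped. The large excursion is also unavoidable: by Lemma~\ref{lem:slow}, for fixed $T$, a control that changes $P_hU|_{t=T}$ by a quantity of order one passes through states whose norm is exponentially large in $1/h$.
\end{remark}

\section*{Conclusion}

The local theorem of \cite{T} for the semi-discrete wave equation can be improved exactly when the nodes may come closer than $h/\sqrt2$ to the first interior layer. Up to that amplitude, and for bounded data, reachable balls have exponentially small radius in every fixed time. Beyond it, with a fixed speed limit and a sufficiently long fixed time, controllability becomes global as $h\to0$.

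This bears on the question, raised in \cite{T}, of the convergence of discrete control shapes. Take $F=0$, $T\ge T_0$, any two nonzero elements of $H^1_0\times L^2$, and discretizations of them whose energies converge to the continuous ones. For small $h$, Theorem~\ref{th:large} joins the discretized states by exact controls whose shapes converge uniformly to the motionless rectangle. In general the wave equation in that rectangle does not join the two states, since it conserves energy. Exact discrete controls of small amplitude and small speed may therefore converge to a shape that is not a control.

We have not determined the least time $T_0$, the best constants in the exponents, or the behavior for $a>a_*$ when the speed of the nodes is only $O(h)$.

\begin{thebibliography}{99}

\bibitem{BPP} K.~Beauchard, T.~Perrin and E.~Pozzoli, \emph{Approximate controllability of a bilinear wave equation and minimum time}, arXiv:2601.19544.

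\bibitem{BM} N.~N. Bogoliubov and Y.~A. Mitropolsky, ``Asymptotic Methods in the Theory of Non-Linear Oscillations,'' Gordon and Breach, New York, 1961.

\bibitem{CM} C.~Castro and S.~Micu, \emph{Boundary controllability of a linear semi-discrete 1-D wave equation derived from a mixed finite element method}, Numer. Math., \textbf{102} (2006), 413--462.

\bibitem{CZ} D.~Chenais and E.~Zuazua, \emph{Controllability of an elliptic equation and its finite difference approximation by the shape of the domain}, Numer. Math., \textbf{95} (2003), 63--99.

\bibitem{Coo} J.~Cooper, \emph{Asymptotic behavior for the vibrating string with a moving boundary}, J. Math. Anal. Appl., \textbf{174} (1993), 67--87.

\bibitem{Co} J.-M. Coron, ``Control and Nonlinearity,'' American Mathematical Society, Providence, 2007.

\bibitem{DJT} A.~Duca, R.~Joly and D.~Turaev, \emph{Control of the Schr\"odinger equation by slow deformations of the domain}, arXiv:2203.00486.

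\bibitem{EMZ} S.~Ervedoza, A.~Marica and E.~Zuazua, \emph{Numerical meshes ensuring uniform observability of one-dimensional waves: construction and analysis}, IMA J. Numer. Anal., \textbf{36} (2016), 503--542.

\bibitem{IZ} J.~A. Infante and E.~Zuazua, \emph{Boundary observability for the space semi-discretizations of the 1-D wave equation}, Math. Model. Numer. Anal., \textbf{33} (1999), 407--438.

\bibitem{KPY} H.-O. Kreiss, N.~A. Petersson and J.~Ystr\"om, \emph{Difference approximations for the second order wave equation}, SIAM J. Numer. Anal., \textbf{40} (2002), 1940--1967.

\bibitem{Le} B.~Ya. Levin, ``Distribution of Zeros of Entire Functions,'' revised edition, American Mathematical Society, Providence, 1980.

\bibitem{LR} P.~Lissy and I.~Roven\c ta, \emph{Optimal filtration for the approximation of boundary controls for the one-dimensional wave equation using a finite-difference method}, Math. Comp., \textbf{88} (2019), 273--291.

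\bibitem{MZ} A.~Marica and E.~Zuazua, \emph{Localized solutions for the finite difference semi-discretization of the wave equation}, arXiv:1008.0197.

\bibitem{Mi} S.~Micu, \emph{Uniform boundary controllability of a semi-discrete 1-D wave equation}, Numer. Math., \textbf{91} (2002), 723--768.

\bibitem{PC} \emph{A propagation condition for uniform boundary observability of semi-discrete wave equations in one dimension}, preprint, arXiv:2612.47355.

\bibitem{SW} G.~H. Shortley and R.~Weller, \emph{The numerical solution of Laplace's equation}, J. Appl. Phys., \textbf{9} (1938), 334--348.

\bibitem{T} J.~Touboul, \emph{Controllability of the heat and wave equations and their finite difference approximations by the shape of the domain}, Math. Control Relat. Fields, \textbf{2} (2012), 429--455; arXiv:0705.4221.

\bibitem{Za} G.~Zames, \emph{On the input-output stability of time-varying nonlinear feedback systems, Part I}, IEEE Trans. Automat. Control, \textbf{11} (1966), 228--238.

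\bibitem{Z} E.~Zuazua, \emph{Boundary observability for the finite-difference space semi-discretizations of the 2-D wave equation in the square}, J. Math. Pures Appl., \textbf{78} (1999), 523--563.

\end{thebibliography}
\end{document}
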